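\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ko}{K^{\circ}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{The Geometry of Mixability Beyond the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A proper loss for probability forecasts is $\eta$-mixable exactly when its superprediction set, scaled by $\eta$, slides freely inside that of the log loss. We determine when any loss can play this part for forecasts of a mean, with outcomes in an arbitrary convex body $K\subset\R^d$. A loss that characterizes mixability in this way exists if and only if $K$ is a simplex. A loss that does so up to a constant factor, that is, a fundamental loss, exists if and only if $K$ is a polytope, and an explicit one is then built from the facets. The best factor is at least $2$ for every body other than a simplex. In fixed dimension it is polynomially equivalent to a ratio computed from the faces of $K$ by linear programming. No smoothness is assumed. In particular, there is no fundamental loss for forecasts of a mean together with a variance, or for forecasts of quantum states.
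\end{abstract}

\maketitle

\section{Introduction}

Prediction with expert advice~\cite{Vov98} is a repeated game in which a learner competes with $N$ experts. We consider the version in which the quantity to be forecast is a mean. A convex body $K\subset\R^d$ and a loss function are fixed in advance, and in every round
\begin{itemize}
\item the experts announce forecasts of the mean of the next outcome,
\item the learner, having seen them, announces a forecast,
\item an outcome $y\in K$ is revealed and every forecast is charged.
\end{itemize}
The regret is the amount by which the learner's total charge exceeds that of the best expert. When $K$ is a simplex this is probability forecasting. Other bodies appear when one forecasts the marginals of a structured label, several moments of a bounded variable, or a density matrix.

\subsection{The log loss as a reference for mixable and fundamental losses}

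For an $\eta$-mixable loss, the Aggregating Algorithm has regret at most $\eta^{-1}\ln N$ however long the game lasts~\cite{Vov98}. On the simplex, mixability turns out to be a comparison with one particular loss. For binary outcomes it is a comparison of curvatures with the log loss~\cite{HKW98,Vov15}, and for several classes a comparison of the Hessians of Bayes risks~\cite{vERW12}. Cabrera Pacheco and Williamson~\cite{CPW23} gave this a geometric form: $\ell$ is $\eta$-mixable if and only if the superprediction set $\spr(\eta\ell)$ slides freely inside $\spr(\ell_{\log})$.

The same comparison underlies Vovk's argument for evaluating forecasters with the log loss~\cite{Vov15}. A forecaster that is optimal for a binary sequence under the log loss is optimal under every computable mixable proper loss. He calls a mixable loss with this property \emph{fundamental}. A canonical choice would be just as useful for forecasts of a mean, since different proper losses rank imperfect forecasters differently~\cite{Pat20}.

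This raises the question of whether a reference loss is a general feature of mixability, or something special to the simplex. We answer it for every convex body.

\begin{thm}[Informal statement]\label{thm-informal}
Consider proper losses for the mean of an outcome in a convex body $K$.
\begin{enumerate}[(a)]
\item There is a loss $\lambda$ such that every $\ell$ is $\eta$-mixable precisely when $\spr(\eta\ell)$ slides freely inside $\spr(\lambda)$ if and only if $K$ is a simplex.
\item There is a fundamental loss if and only if $K$ is a polytope. If the facets of $K$ are given by affine inequalities $h_j\geq0$, normalized by $\max_Kh_j=1$, then one such loss is
\begin{equation}\label{eq-facet-loss}
\lambda_K(x,y)=\sum_j\bigl(h_j(x)-h_j(y)\ln h_j(x)\bigr).
\end{equation}
\end{enumerate}
\end{thm}

\subsection{Results and organization}

We attach to $K$ a number $\Gamma(K)\in[1,\infty]$, the smallest factor up to which a single loss can characterize mixability. The results are as follows.
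\begin{enumerate}
\item Every convex body carries a metric $g$, in general not Riemannian, such that $\eta$-mixability means curvature at most $g/\eta$. A loss is fundamental when its curvature is comparable to $g$ from both sides (Section~\ref{sec-curvature}).
\item If $\Gamma(K)$ is finite, then $K$ has at most $(1+\Gamma(K))^d$ extreme points. For polytopes, $\varphi(K)\le\Gamma(K)\le C_d\,\varphi(K)^{3d}$, where $\varphi(K)$ is defined by linear programs on the faces. Moreover, $\Gamma$ takes no value strictly between $1$ and $2$. These statements form Theorem~\ref{thm-main}, the main result (Section~\ref{sec-main}).
\item On Euclidean balls and on quantum states the failure is large. Whichever mixable loss is used for evaluation, a forecaster can have finite total excess loss under it, and excess loss $T^{1/2-o(1)}$ after $T$ rounds under another mixable loss (Section~\ref{sec-curved}).
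\end{enumerate}
The standard facts from convex analysis that we use are collected in Appendix~\ref{app}.

\subsection{Setup}

Throughout, $K\subset\R^d$ is compact and convex with nonempty interior $\Ko$, and $d\geq1$.

\begin{definition}
A \emph{loss} on $K$ is a map
\[
\ell(x,y)=-F(x)-\la\nabla F(x),y-x\ra,\qquad x\in\Ko,\ y\in K,
\]
where the \emph{potential} $F=F_\ell\colon\Ko\to\R$ is convex and $\nabla F(x)$ is a subgradient. Its \emph{superprediction set} is
\[
\spr(\ell)=\{\alpha\colon\R^d\to\R\text{ affine}\mid\alpha\geq-F\text{ on }\Ko\}.
\]
\end{definition}

Under mild regularity these are all the proper losses for the mean, up to a term depending only on $y$~\cite{Sav71,AF12}. Such a term does not affect regret, and we ignore it. The function $-F$ is the Bayes risk. On a simplex an affine function is the vector of its values at the vertices, and $\spr(\ell)$ is the usual closed convex superprediction set. As is customary, the players may choose any element of $\spr(\ell)$.

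\begin{definition}
The loss $\ell$ is \emph{$\eta$-mixable} if, for all $\alpha_1,\dots,\alpha_N\in\spr(\ell)$ and every probability vector $w$, there is $\alpha\in\spr(\ell)$ with
\begin{equation}\label{eq-mix}
\alpha(y)\le M(y):=-\frac1\eta\ln\sum_kw_ke^{-\eta\alpha_k(y)}\qquad\text{for all }y\in K.
\end{equation}
It is \emph{mixable} if this holds for some $\eta>0$.
\end{definition}

Since $M$ is concave, nothing changes if the outcomes are restricted to a subset whose convex hull is $K$.

A convex set $A$ \emph{slides freely inside} a convex set $B$ if for every $\alpha\in\partial B$ there is a translation $\beta$ with $\alpha\in A+\beta\subset B$.

\begin{definition}\label{def-fundamental}
A loss $\lambda$ is \emph{fundamental} if it is mixable and, for every mixable $\ell$, there is $\gamma>0$ such that $\spr(\ell)$ slides freely inside $\spr(\gamma\lambda)$.

It is \emph{$\Gamma$-fundamental} if it is $\Gamma^{-1}$-mixable and $\spr(\ell)$ slides freely inside $\spr(\lambda)$ for every $1$-mixable $\ell$. We write $\Gamma(K)$ for the infimum of the $\Gamma$ for which such a loss exists, with $\inf\emptyset=\infty$.
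\end{definition}

For binary outcomes this is the geometric form of fundamentality found in~\cite{CPW23}. Vovk's original definition is phrased through algorithmic randomness, which we do not use. Lemma~\ref{lemma-operational} shows that Definition~\ref{def-fundamental} is equivalent to its natural stochastic counterpart.

\subsection{Motivation}

By John's theorem, the metric $g$ is within a factor $d$ of a Euclidean one at each point. So nothing at a single point prevents a fundamental loss from existing. The obstruction comes from asking that these Euclidean structures be the Hessians of one function, and it appears at the boundary.

Let $a$ be a vertex of a polygon, and let $F$ be the potential of a $\Gamma$-fundamental loss. Along the segment $a+t(y-a)$ one expects $F$ to have a singular term $r(y)\,t\ln t$. Mixability gives $r\le\Gamma$. Being as curved as the binary log loss along the two edges at $a$ gives $r\geq1$ at the two neighbouring vertices. The key point is that $r$ is an \emph{affine} function of $y$. On a square it must therefore reach $2$ at the opposite vertex, and on a regular $m$-gon it must reach order $m^2$. Most of the work lies in making this argument apply to a body that may have no edges at all.

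\subsection{Relation to earlier work}

On the simplex, Theorem~\ref{thm-curvature} is the characterization of van Erven, Reid and Williamson~\cite{vERW12}; see also~\cite{MW18}, and~\cite{KWZ15} for outcomes inside the simplex. Our version pulls that comparison back along all affine maps from simplices to $K$. The link between sliding freely and differences of support functions is classical~\cite[Section~3.2]{Sch14} and was brought to losses in~\cite{CPW23}. Recent work on competing under many proper losses at once~\cite{FLMS26,LLR26} treats mixable losses in the setting of probability forecasts, where a reference loss is available.

To our knowledge, the existence of a reference loss on other bodies has not been studied before. Harremo\"es~\cite{Har17} asks a question of similar flavour about a different property, namely which bodies carry a Bregman divergence satisfying a sufficiency condition. Three of our ingredients are borrowed. The potential of~\eqref{eq-facet-loss} is Guillemin's potential from toric geometry~\cite{Gui94}. The packing step in Theorem~\ref{thm-polytope} is that of Danzer and Gr\"unbaum~\cite{DG62}. For density matrices, the metric $g$ was identified by Matsumoto~\cite{Mat05}.

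\section{Mixability and Curvature for Mean Forecasts}\label{sec-curvature}

Since we assume no smoothness, we measure curvature by
\[
D^2F(x,v)=\limsup_{t\to0}\frac{F(x+tv)+F(x-tv)-2F(x)}{t^2}.
\]
For an affine function $h$ we write $\dot h$ for its linear part.

\subsection{The Fisher metric of a convex body}

\begin{definition}
For $x\in\Ko$ and $v\in\R^d$, let
\[
g(x,v)=\inf\bigl\{\E S^2\ \big|\ \E Y=x,\ \E S=0,\ \E[SY]=v\bigr\},
\]
where $(Y,S)$ ranges over random pairs taking finitely many values in $K\times\R$.
\end{definition}

This is the least Fisher information of a family of distributions on $K$ whose mean passes through $x$ with velocity $v$; the variable $S$ is the score. The infimum is unchanged if $Y$ is required to lie in $\Ko$, as one sees by shrinking $Y$ slightly towards $x$ and rescaling $S$.

\begin{lemma}\label{lemma-g}
Let $x\in\Ko$ and $a,b\in K$.
\begin{enumerate}[(a)]
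\item If $x=(1-t)a+tb$ with $0<t<1$, then $g(x,b-a)\le1/(t(1-t))$.
\item For $0<t\le1$, we have $g((1-t)a+tx,v)\le g(x,v)/t$.
\item If $Q$ is a positive semi-definite quadratic form, $\rho$ is affine, and $Q(y-a)\le\rho(y)$ on $K$, then $Q(v)\le\rho(x)g(x,v)$. In particular, $|v|^2\le\diam(K)^2g(x,v)$.
\item If $h_1,\dots,h_m$ are affine, positive on $\Ko$, and $\sum_jh_j\le C$ on $K$, then $\sum_j\dot h_j(v)^2/h_j(x)\le Cg(x,v)$.
\item The function $g$ is continuous, and $\sqrt{g(x,\cdot)}$ is a norm.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $(Y,S)$ be $(b,1/t)$ with probability $t$ and $(a,-1/(1-t))$ otherwise. For (b), given a pair $(Y,S)$ for $(x,v)$, use $(Y,S/t)$ with probability $t$ and $(a,0)$ otherwise.

For (c), note that $v=\E[S(Y-a)]$. By Cauchy--Schwarz, $Q(v)\le\E S^2\cdot\E Q(Y-a)\le\rho(x)\,\E S^2$. Similarly,
\[
\dot h_j(v)^2=\bigl(\E[Sh_j(Y)]\bigr)^2\le h_j(x)\,\E[S^2h_j(Y)],
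\]
and (d) follows by summing.

The constraints and the objective are linear in the law of $(Y,S)$, so $g$ is jointly convex. It is finite by (a), hence continuous. As a function of $v$ it is even, $2$-homogeneous and, by (c), positive away from $0$. This gives (e).
\end{proof}

If $K$ is a simplex with barycentric coordinates $h_j$, then
\begin{equation}\label{eq-simplex}
g(x,v)=\sum_j\dot h_j(v)^2/h_j(x),
\end{equation}
which is the Hessian of the potential of the log loss. One inequality is (d). For the other, let $Y$ be the $j$th vertex with probability $h_j(x)$, and let $S=\dot h_j(v)/h_j(x)$ on that event.

\subsection{Mixability as a bound on curvature}

\begin{thm}\label{thm-curvature}
For a loss $\ell$ with potential $F$ and $\eta>0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\ell$ is $\eta$-mixable;
\item for all $n$ and $y_1,\dots,y_n\in\Ko$, the function
\[
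\Phi(p)=\sum_ip_i\ln p_i-\eta F(\bar y(p)),\qquad\bar y(p)=\sum_ip_iy_i,
\]
is convex on the set of positive probability vectors;
\item $\eta D^2F\le g$ on $\Ko\times\R^d$.
\end{enumerate}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Let $p=\sum_kw_kp^k$. Choose $\alpha_k\in\spr(\ell)$ touching $-F$ at $\bar y(p^k)$, and let $\alpha$ and $M$ be as in~\eqref{eq-mix}. Jensen's inequality with the weights $w_kp^k_i/p_i$ gives
\[
\eta M(y_i)\le\sum_k\frac{w_kp_i^k}{p_i}\Bigl(\eta\alpha_k(y_i)+\ln\frac{p^k_i}{p_i}\Bigr).
\]
Averaging with the weights $p_i$, we obtain
\[
-\eta F(\bar y(p))\le\eta\alpha(\bar y(p))\le\eta\sum_ip_iM(y_i)\le\sum_kw_k\Phi(p^k)-\sum_ip_i\ln p_i .
\]
That is, $\Phi(p)\le\sum_kw_k\Phi(p^k)$.

(ii)$\Rightarrow$(i). Let $\alpha_k\in\spr(\ell)$, and assume without loss of generality that all $w_k>0$. Given $y_i\in\Ko$ and a positive probability vector $p$, define probability vectors $w'$ and $p^k$ by
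\[
w'_kp_i^k=p_iw_ke^{\eta(M(y_i)-\alpha_k(y_i))}.
\]
Then $p=\sum_kw_k'p^k$, and $\eta M(y_i)=\eta\alpha_k(y_i)+\ln(p_i^k/p_i)+\ln(w'_k/w_k)$ for all $i$ and $k$. Average this identity with the weights $w_k'p_i^k$. Using $\alpha_k\geq-F$ and $\sum_kw_k'\ln(w_k'/w_k)\geq0$, we get
\[
\eta\sum_ip_iM(y_i)\geq\sum_kw'_k\Phi(p^k)-\sum_ip_i\ln p_i\geq-\eta F(\bar y(p)).
\]
So the convex envelope of $M$ on $\Ko$ lies above the concave function $-F$. By (A2) there is an affine $\alpha$ with $-F\le\alpha\le M$ on $\Ko$. By continuity, $\alpha\le M$ on $K$.

(ii)$\Leftrightarrow$(iii). Let $(Y,S)$, with $\E S=0$, take the values $(y_i,s_i)$ with probabilities $p_i>0$. Along the line $p_i(1+ts_i)$, the mean is $x+tv$ with $x=\E Y$ and $v=\E[SY]$. The second derivative of $\sum_ip_i\ln p_i$ at $t=0$ is $\E S^2$. Hence (ii) gives $\eta D^2F(x,v)\le\E S^2$, and (iii) follows. Conversely, every line through a positive probability vector has this form. So (iii) gives $D^2\Phi\geq0$, and $\Phi$ is convex by (A1).
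\end{proof}

By (A3), the potential of a mixable loss has a locally Lipschitz gradient.

\subsection{Fundamentality as a two-sided comparison}

\begin{lemma}\label{lemma-slides}
The set $\spr(\ell)$ slides freely inside $\spr(\lambda)$ if and only if $F_\lambda-F_\ell$ is convex.
\end{lemma}

\begin{proof}
Suppose that $F_\lambda-F_\ell$ is convex, and let $\alpha\in\spr(\lambda)$. Since $-F_\ell\le\alpha+F_\lambda-F_\ell$, (A2) gives an affine $\alpha_1$ between the two sides. With $\beta=\alpha-\alpha_1$ we have $\beta\geq F_\ell-F_\lambda$, so $\alpha\in\spr(\ell)+\beta\subset\spr(\lambda)$.

Conversely, let $x\in\Ko$ and let $\alpha\in\spr(\lambda)$ touch $-F_\lambda$ at $x$. Then $\alpha$ is a boundary point, so $\alpha\in\spr(\ell)+\beta\subset\spr(\lambda)$ for some $\beta$. The inclusion gives $F_\lambda-F_\ell\geq-\beta$, and the membership gives equality at $x$. Thus $F_\lambda-F_\ell$ has an affine support at every point.
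\end{proof}

The next lemma says that $g$ is the upper envelope of the curvatures of $1$-mixable losses.

\begin{lemma}\label{lemma-bump}
Let $x\in\Ko$, $v\neq0$ and $0<\theta<1$. There is a $1$-mixable loss with a smooth potential $0\le F\le1$ such that $D^2F(x,v)\geq\theta g(x,v)$.
\end{lemma}

\begin{proof}
Choose a linear $\xi$ with $\xi(w)^2\le g(x,w)$ for all $w$ and equality at $v$. For small $\veps>0$, the form $Q=\theta\xi^2+\veps|\cdot|^2$ is strictly less than $g(x,\cdot)$ on the unit sphere. Hence $Q\le g(z,\cdot)$ for all $z$ in a neighbourhood $U$ of $x$. The convex function $F(z)=\delta\sqrt{\delta^2+Q(z-x)}$ satisfies
\[
D^2F(z,w)\le\frac{\delta\,Q(w)}{\sqrt{\delta^2+Q(z-x)}},
\]
with equality at $z=x$. This is at most $g(z,w)$ on $U$. For small $\delta$ it is at most $|w|^2/\diam(K)^2\le g(z,w)$ outside $U$, and $F\le1$ on $K$. Now apply Theorem~\ref{thm-curvature}.
\end{proof}

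\begin{lemma}\label{lemma-two-sided}
Let $\lambda$ be a loss.
\begin{enumerate}[(i)]
\item It is $\Gamma$-fundamental if and only if $g\le D^2F_\lambda\le\Gamma g$.
\item It is fundamental if and only if some positive multiple of it is $\Gamma$-fundamental for some $\Gamma$.
\item It is $1$-fundamental if and only if, for all $\ell$ and $\eta$, the loss $\ell$ is $\eta$-mixable precisely when $\spr(\eta\ell)$ slides freely inside $\spr(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound is equivalent to $\Gamma^{-1}$-mixability. If $D^2F_\lambda\geq g$ and $\ell$ is $1$-mixable, then $D^2(F_\lambda-F_\ell)\geq D^2F_\lambda-D^2F_\ell\geq0$, so $F_\lambda-F_\ell$ is convex by (A1). Conversely, if $F_\lambda-F$ is convex for all the potentials of Lemma~\ref{lemma-bump}, then $D^2F_\lambda\geq g$.

(ii) The ``if'' part follows by scaling. Suppose that $\lambda$ is fundamental. By (i) it suffices to show that $D^2F_\lambda/g$ is bounded away from $0$. If it is not, choose $(x_k,v_k)$ at which this ratio is below $4^{-k}$, and let $F_k$ be given by Lemma~\ref{lemma-bump} with $\theta=1/2$. The potential $F=\sum_{k\geq1}2^{-k}F_k$ is $1$-mixable by Theorem~\ref{thm-curvature}(ii). So $\gamma F_\lambda-F$ is convex for some $\gamma$, and hence so is $\gamma F_\lambda-2^{-k}F_k$. This gives $\gamma4^{-k}\geq2^{-k-1}$ for every $k$, which is impossible.

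(iii) If $\lambda$ is $1$-fundamental and $F_\lambda-\eta F_\ell$ is convex, then $\eta D^2F_\ell\le D^2F_\lambda\le g$, so $\ell$ is $\eta$-mixable. The other implication is part of the definition. Conversely, the stated equivalence with $\ell=\lambda$ and $\eta=1$ shows that $\lambda$ is $1$-mixable, and therefore $1$-fundamental.
\end{proof}

If the outcome has mean $\mu\in\Ko$, the expected excess loss of the forecast $x$ is
\[
\Delta_\ell(\mu,x)=F_\ell(\mu)-F_\ell(x)-\la\nabla F_\ell(x),\mu-x\ra .
\]
In these terms, a fundamental loss is one that detects every forecaster that some mixable loss detects.

\begin{lemma}\label{lemma-operational}
A mixable loss $\lambda$ is fundamental if and only if, for every mixable $\ell$ and all sequences $\mu_t,x_t\in\Ko$,
\[
\sum_t\Delta_\lambda(\mu_t,x_t)<\infty\quad\Longrightarrow\quad\sum_t\Delta_\ell(\mu_t,x_t)<\infty .
\]
\end{lemma}

\begin{proof}
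If $\gamma F_\lambda-F_\ell$ is convex, then $\Delta_\ell\le\gamma\Delta_\lambda$. Suppose instead that $2^kF_\lambda-F_\ell$ is not convex for any $k$. Since convexity is a local property, for each $k$ there are nearby points $\mu,x$ with $2^k\Delta_\lambda(\mu,x)<\Delta_\ell(\mu,x)\le1$. Repeat this pair $\lceil1/\Delta_\ell(\mu,x)\rceil$ times. The resulting block adds at least $1$ to the sum for $\ell$ and at most $2^{1-k}$ to the sum for $\lambda$.
\end{proof}

\section{Convex Bodies with a Fundamental Loss}\label{sec-main}

\subsection{The residue at a boundary point}

We begin by constructing the affine function described in the introduction.

\begin{lemma}\label{lemma-residue}
Suppose that $K$ has a $\Gamma$-fundamental loss, and let $a\in K$. Then there is an affine function $r_a$, with $r_a(a)=0$ and $0\le r_a\le\Gamma$ on $K$, that has the following property. Whenever $Q$ is a positive semi-definite quadratic form and $\rho$ is an affine function with $\rho(a)=0$,
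\begin{equation}\label{eq-improve}
Q(y-a)\le\rho(y)\ \text{ on }K\quad\Longrightarrow\quad Q(y-a)\le r_a(y)\rho(y)\ \text{ on }K.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be the potential, so that $g\le D^2F\le\Gamma g$. Translate so that $a=0$, and fix $o\in\Ko$. For $0<t<1/2$ consider the linear function
\[
r^t(y)=-\frac{\la\nabla F(to),y\ra}{\ln(1/t)} .
\]

Fix $y\in\Ko$ and put $f(t)=F(ty)$. Choose an open convex set $U$ containing $o$ and $y$ whose closure lies in $\Ko$, and $L$ such that $g(x,v)\le L|v|^2$ for $x\in U$. By Lemma~\ref{lemma-g}(b), $D^2F\le\Gamma L|v|^2/t$ on $tU$. Hence (A3) gives $|\nabla F(ty)-\nabla F(to)|\le\Gamma L|y-o|$, a bound that does not depend on $t$. Therefore
\begin{equation}\label{eq-rt}
r^t(y)=\frac{f'(1/2)-f'(t)}{\ln(1/t)}+o(1)\qquad\text{as }t\to0.
\end{equation}

By Lemma~\ref{lemma-g}(a), the second derivative of $f$ is at most $\Gamma/(t(1-t))$. With (A1) this gives
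\[
0\le f'(1/2)-f'(t)\le\Gamma\ln\frac{1-t}{t}.
\]
So all limit points of $r^t(y)$ as $t\to0$ lie in $[0,\Gamma]$. Since $\Ko$ contains a basis, $r^t$ converges to a linear function $r_a$ along some sequence $t\to0$. It satisfies $0\le r_a\le\Gamma$ on $K$.

Now assume the hypothesis of~\eqref{eq-improve}. If $\rho(y)=0$ the conclusion at $y$ is trivial. Otherwise Lemma~\ref{lemma-g}(c) gives
\[
D^2F(ty,y)\geq g(ty,y)\geq\frac{Q(y)}{t\rho(y)},
\]
so that $f'(1/2)-f'(t)\geq\frac{Q(y)}{\rho(y)}\ln\frac1{2t}$ by (A1). By~\eqref{eq-rt}, $Q(y)\le r_a(y)\rho(y)$. This holds on $\Ko$, and by continuity on $K$.
\end{proof}

\subsection{Fundamental losses force finitely many extreme points}

Call $a\in K$ a \emph{farthest point} if some Euclidean ball contains $K$ and has $a$ on its boundary. Equivalently, $|y-a|^2\le\rho(y)$ on $K$ for some affine $\rho$ with $\rho(a)=0$. Farthest points are extreme.

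Moreover, $K$ is the closed convex hull $C$ of its farthest points. Otherwise some ball would contain $C$ and miss a point of $K$. A point of $K$ at maximal distance from its centre would then be a farthest point outside $C$.

\begin{lemma}\label{lemma-separation}
In the situation of Lemma~\ref{lemma-residue}, let $a$ be a farthest point. Then $r_a(z)\geq1$ for every extreme point $z\neq a$.
\end{lemma}

\begin{proof}
Translate so that $a=0$, and write $r=r_a$. The set $K_1=\{y\in K\mid r(y)\geq1\}$ is compact and convex and does not contain $0$. So the cone it generates is closed and convex; we take this cone to be $\{0\}$ if $K_1$ is empty. We claim that it contains $K$.

If not, there is a linear $\xi$ with $\xi\le0$ on $K_1$ that is positive somewhere on $K$. Since $0$ is a farthest point, there is a linear $\rho_0$ with $\rho_0(y)\geq2|y|^2$ on $K$. Let $s\geq0$ be the largest number for which $\rho=\rho_0-s\xi$ satisfies
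\[
\rho(y)\geq|y|^2\qquad\text{for all }y\in K.
\]
A largest one exists because $\xi$ is positive somewhere on $K$.

On $K_1$ we have $\rho(y)-|y|^2\geq|y|^2>0$. By compactness there is $\veps\in(0,1)$ such that $\rho(y)-|y|^2\geq\veps$ for all $y\in K$ with $r(y)\geq1-\veps$. For any other nonzero $y\in K$, \eqref{eq-improve} gives $|y|^2\le r(y)\rho(y)$. Hence $r(y)>0$ and
\[
\rho(y)-|y|^2\geq\frac{1-r(y)}{r(y)}\,|y|^2\geq\frac{\veps}{\|r\|}\,|y|,
\]
where $\|r\|$ is the operator norm. Together, the two cases show that $\rho(y)-|y|^2\geq c|y|$ on $K$ for some $c>0$. But then $s$ could be increased. This proves the claim.

Thus every nonzero $z\in K$ has the form $z=ty$ with $y\in K_1$ and $t>0$. If $r(z)<1$, then $t<1$, and $z$ is not extreme.
\end{proof}

\begin{thm}\label{thm-polytope}
If $K$ has a $\Gamma$-fundamental loss, then $K$ is a polytope with at most $(1+\Gamma)^d$ vertices.
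\end{thm}

\begin{proof}
For each farthest point $a$, consider the copy $K_a=(\Gamma a+K)/(1+\Gamma)$ of $K$, which is contained in $K$. On $K_a$ we have $r_a\le\Gamma/(1+\Gamma)$. If $z\neq a$ is another farthest point, Lemma~\ref{lemma-separation} gives $r_a\geq\Gamma/(1+\Gamma)$ on $K_z$. So the copies have disjoint interiors. By comparing volumes, there are at most $(1+\Gamma)^d$ farthest points, and $K$ is their convex hull.
\end{proof}

\subsection{The facial ratio and the rigidity of the simplex}

From now until Theorem~\ref{thm-main}, $K$ is a polytope. A face $G'$ \emph{covers} a face $G$ if $G\subset G'$ and $\dim G'=\dim G+1$. We count $K$ itself as a face.

\begin{definition}\label{def-facial}
The \emph{facial ratio} $\varphi(K)$ is the least $\varphi$ such that every nonempty face $G\neq K$ admits an affine function $r_G$ with
\[
r_G=0\text{ on }G,\qquad0\le r_G\le\varphi\text{ on }K,\qquad\max_{G'}r_G\geq1\text{ for all }G'\text{ covering }G.
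\]
\end{definition}

The maximum over $G'$ is attained at a vertex of $G'$ farthest from $\aff G$, so each face contributes one linear program. The number $\varphi(K)\geq1$ is finite and affinely invariant.

\begin{lemma}\label{lemma-lower}
We have $\Gamma(K)\geq\varphi(K)$.
\end{lemma}

\begin{proof}
Suppose that a $\Gamma$-fundamental loss exists. Given $G$, take $a$ in its relative interior. The function $r_a$ is nonnegative on $K$ and vanishes at $a$, so it vanishes on $G$.

Let $G'$ cover $G$. Choose an affine $\xi$ with $\xi=0$ on $G$, $0\le\xi\le1$ on $G'$, and $\xi(b)=1$ for some $b\in G'$. Let $h$ be affine, zero on $G'$ and positive on $K\setminus G'$. For large $C$, the function $\rho=\xi+Ch$ satisfies $\xi^2\le\rho$ at all vertices of $K$, and hence on $K$ by convexity. Applying~\eqref{eq-improve} with $Q=\dot\xi^2$ at the point $b$ gives $r_a(b)\geq1$. So we may take $r_G=r_a$.
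\end{proof}

\begin{lemma}\label{lemma-gap}
Suppose that $K$ is not a simplex. Let $k$ be the least size of a set of vertices that is not the vertex set of a face. Then $\varphi(K)\geq k\geq2$.
\end{lemma}

\begin{proof}
Let $V$ be the vertex set of $K$. If every subset of $V$ were the vertex set of a face, $V$ would be affinely independent. So $k$ exists, and $k\geq2$ because each vertex is a face.

Let $W\subset V$ have $k-1$ elements, so that it is the vertex set of a face $G\neq K$. We claim that $r_G(z)\geq1$ for every $z\in V\setminus W$. For each $G'$ covering $G$, choose $b_{G'}\in G'$ with $r_G(b_{G'})\geq1$. By (A5), $z$ is an affine combination
\[
z=\sum_{G'}\alpha_{G'}b_{G'}+\sum_{w\in W}\beta_ww,\qquad\alpha_{G'}\geq0.
\]
Fix $w\in W$. The set $(W\setminus\{w\})\cup\{z\}$ has $k-1$ elements, so some affine $h\geq0$ on $K$ vanishes on it and has $h(w)>0$. Then $0=h(z)\geq\beta_wh(w)$, so $\beta_w\le0$. As this holds for every $w$, we get $r_G(z)\geq\sum_{G'}\alpha_{G'}\geq1$, which proves the claim.

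Now let $Z\subset V$ have $k$ elements and not be the vertex set of a face. Then $\aff Z$ meets $\conv(V\setminus Z)$, since otherwise an affine function would vanish on $Z$ and be positive on $V\setminus Z$. Write a common point as $y=\sum_{z\in Z}\gamma_zz$ with $\sum_z\gamma_z=1$, and choose $z_0$ with $\gamma_{z_0}\le1/k$. Applying the claim to $W=Z\setminus\{z_0\}$ gives
\[
1\le r_G(y)=\gamma_{z_0}r_G(z_0)\le\varphi(K)/k.\qedhere
\]
\end{proof}

\subsection{The log loss of a polytope}

Let $h_1,\dots,h_m\geq0$ be the facet inequalities of $K$, with $\max_Kh_j=1$. The loss $\lambda_K$ in~\eqref{eq-facet-loss} has potential $F_K=\sum_jh_j\ln h_j$, and
\[
D^2F_K(x,v)=\sum_j\dot h_j(v)^2/h_j(x).
\]

\begin{lemma}\label{lemma-upper}
With $\varphi=\varphi(K)$, we have
\[
\frac{g}{2(d+1)^2(1+\varphi)^{2d}}\le D^2F_K\le m\,g\qquad\text{and}\qquad m\le d!\,(d+1)^d\varphi^d .
\]
\end{lemma}

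\begin{proof}
The bound $D^2F_K\le mg$ is Lemma~\ref{lemma-g}(d). For the lower bound, fix $x\in\Ko$ and $v\in\R^d$, and put $A=D^2F_K(x,v)$.

\emph{Step 1: a flag adapted to $x$.} By (A6) there is a flag of faces $G_0\subset\dots\subset G_d=K$, with centroids $c_0,\dots,c_d$, such that $x$ is a convex combination $\sum_it_ic_i$. Here $t_d>0$ because $x$ is interior. Let $s_i=t_i+\dots+t_d$, so that $1=s_0\geq\dots\geq s_d>0$.

For $i\geq1$, let $r_i=r_{G_{i-1}}$ and choose $b_i\in G_i$ with $r_i(b_i)\geq1$. Put $b_0=c_0$. Then
\begin{equation}\label{eq-flag}
r_i(b_k)=r_i(c_k)=0\ \text{ for }k<i,\qquad r_i(x)\le\varphi s_i .
\end{equation}
In particular, $b_0,\dots,b_d$ are affinely independent.

\emph{Step 2: an upper bound on $g$.} By (A4), for each $i\le k$ the centroid $c_k$ is the mean of a two-point distribution on $G_k$ with mass at least $1/(d+1)$ at $b_i$. Average these distributions uniformly over $i\le k$, and then over $k$ with the weights $t_k$. We obtain a finitely valued $Y$ with mean $x$ and
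\[
p_i:=\Pr(Y=b_i)\geq s_i/(d+1)^2 .
\]
Write $v=\sum_{i=0}^d\beta_ib_i$ with $\sum_i\beta_i=0$. Let $S=\beta_i/p_i$ on $\{Y=b_i\}$ and $S=0$ elsewhere. This pair shows that
\[
g(x,v)\le(d+1)^2\sum_{i=0}^du_i^2,\qquad u_i=|\beta_i|/\sqrt{s_i}.
\]

\emph{Step 3: bounding the $u_i$.} By (A5), $r_i=\sum_j\kappa_jh_j$ with $\kappa_j\geq0$. Evaluating at a point where $h_j=1$ shows that $\kappa_j\le\varphi$. By Cauchy--Schwarz and~\eqref{eq-flag},
\[
\dot r_i(v)^2\le r_i(x)\sum_j\kappa_j\frac{\dot h_j(v)^2}{h_j(x)}\le\varphi^2s_iA .
\]
On the other hand, $\dot r_i(v)=\sum_{k\geq i}\beta_kr_i(b_k)$, so $|\beta_i|\le|\dot r_i(v)|+\varphi\sum_{k>i}|\beta_k|$. Since $s_k\le s_i$ for $k>i$, it follows that
\[
u_i\le\varphi\Bigl(\sqrt A+\sum_{k>i}u_k\Bigr),\qquad i=1,\dots,d.
\]
By downward induction, $\sqrt A+\sum_{k\geq i}u_k\le(1+\varphi)^{d+1-i}\sqrt A$ for $i\geq1$. Also $u_0=|\beta_0|\le\sum_{k\geq1}u_k$. Hence $\sum_iu_i^2\le2(1+\varphi)^{2d}A$, which proves the lower bound.

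\emph{Step 4: the number of facets.} For any flag, define $r_i$ and $b_i$ as in Step~1. The affine bijection $(r_1,\dots,r_d)$ maps $K$ into $[0,\varphi]^d$ and $c_0$ to the origin. The matrix $(r_i(c_k))_{i,k\geq1}$ is triangular, and its diagonal entries are at least $1/(d+1)$ by (A4). So $\conv(c_0,\dots,c_d)$ occupies at least a fraction $1/(d!(d+1)^d\varphi^d)$ of the volume of $K$. These simplices have disjoint interiors, and every facet belongs to some flag. This bounds $m$.
\end{proof}

We can now state the main result in full.

\begin{thm}\label{thm-main}
Let $K\subset\R^d$ be a convex body.
\begin{enumerate}[(i)]
\item $K$ has a fundamental loss if and only if it is a polytope. In that case $\lambda_K$ is fundamental, $K$ has at most $(1+\Gamma(K))^d$ vertices, and
\[
\varphi(K)\le\Gamma(K)\le C_d\,\varphi(K)^{3d},\qquad C_d=2^{2d+1}d!\,(d+1)^{d+2}.
\]
\item If $K$ is a simplex, the log loss is $1$-fundamental and $\Gamma(K)=1$. For every other body, $\Gamma(K)\geq2$.
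\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lemma-two-sided}, a fundamental loss exists if and only if $\Gamma(K)<\infty$, and then Theorem~\ref{thm-polytope} applies. If $K$ is a polytope, Lemmas~\ref{lemma-two-sided} and~\ref{lemma-upper} show that a multiple of $\lambda_K$ is $\Gamma$-fundamental with
\[
\Gamma=2m(d+1)^2(1+\varphi)^{2d}\le C_d\,\varphi^{3d}.
\]
The lower bound is Lemma~\ref{lemma-lower}. Part (ii) follows from~\eqref{eq-simplex}, part (i) and Lemma~\ref{lemma-gap}.
\end{proof}

Together with Lemma~\ref{lemma-two-sided}(iii), this proves Theorem~\ref{thm-informal}.

\begin{example}
If $K$ is a product of $k$ simplices of positive dimension, then $\Gamma(K)=\varphi(K)=k$. In particular, the constant $2$ in Theorem~\ref{thm-main} is sharp, and the cube $[0,1]^d$ of multi-label forecasts has $\Gamma=d$.

Indeed, here $\sum_jh_j=k$, so $D^2F_K\le kg$. Taking independent optimal pairs in the factors and adding their scores gives $g\le D^2F_K$. For the lower bound, take a vertex $a$ and edges $[a,b_i]$, one in each factor. The point $a+\sum_i(b_i-a)$ lies in $K$, and $r_{\{a\}}\geq k$ there.
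\end{example}

\begin{example}
For a regular $m$-gon centred at the origin, $\Gamma(K)\geq m^2/(2\pi^2)$. The midpoint of the two neighbours of a vertex $a$ is $\cos(2\pi/m)\,a$. Therefore $(1-\cos(2\pi/m))\,r_{\{a\}}(0)\geq1$.
\end{example}

\begin{coro}\label{coro-battery}
Suppose that $K$ is not a polytope, and let $\lambda_1,\lambda_2,\dots$ be any mixable losses on $K$. Then there are a mixable loss $\ell$ and sequences $\mu_t,x_t\in\Ko$ such that $\sum_t\Delta_{\lambda_k}(\mu_t,x_t)<\infty$ for every $k$, while $\sum_t\Delta_\ell(\mu_t,x_t)=\infty$.
\end{coro}

\begin{proof}
Scale each $\lambda_k$ to be $1$-mixable. Subtract an affine function from its potential $F_k$ so that $F_k$ and $\nabla F_k$ vanish at a fixed interior point. By (A3) and Theorem~\ref{thm-curvature}, the series $\sum_k2^{-k}F_k$ converges locally uniformly to the potential of a $1$-mixable loss $\lambda$. We have $\Delta_\lambda\geq2^{-k}\Delta_{\lambda_k}$ for every $k$. Since $\lambda$ is not fundamental, Lemma~\ref{lemma-operational} provides $\ell$ and the sequences.
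\end{proof}

This applies, for instance, to forecasts of the first two moments of a variable in $[0,1]$, where $K=\{x\in\R^2\mid x_1^2\le x_2\le x_1\}$.

\section{Curved Bodies and Quantum States}\label{sec-curved}

\subsection{The rate at which fundamentality fails}

For round bodies, Corollary~\ref{coro-battery} has an explicit form with a nearly optimal rate. For $a\in\partial K$, let $\ell_a$ be the bounded loss with potential $|x-a|$, namely
\[
\ell_a(x,y)=-\Bigl\la\frac{x-a}{|x-a|},\,y-a\Bigr\ra .
\]

\begin{thm}\label{thm-rate}
Suppose that $K$ lies in a Euclidean ball of radius $R$, and that $K$ contains a circle $\mathcal C$ lying on the boundary of that ball. Then $\ell_a$ is $1/(2R)$-mixable for every $a\in\mathcal C$. Moreover, for every mixable $\lambda$ and almost every $a\in\mathcal C$, there are $c>0$ and sequences $\mu_t,x_t\in\Ko$ such that
\[
\sum_{t=1}^\infty\Delta_\lambda(\mu_t,x_t)<\infty\qquad\text{and}\qquad\sum_{t=1}^T\Delta_{\ell_a}(\mu_t,x_t)\geq\frac{c\sqrt T}{(\ln T)^{3/2}}
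\]
for all large $T$.
\end{thm}

\begin{proof}
Let $u$ be the centre of the ball. On $K$ we have $|y-a|^2\le2\la y-a,u-a\ra$. By Lemma~\ref{lemma-g}(c), $|v|^2\le2R|x-a|\,g(x,v)$. The Hessian of $|x-a|$ is at most $|v|^2/|x-a|$, so the first claim follows from Theorem~\ref{thm-curvature}.

Parametrize $\mathcal C$ at constant speed by $a(\theta)$, $\theta\in\R/2\pi\mathbb Z$. Fix $o\in\Ko$ and put
\[
x_\delta(\theta)=(1-\delta)a(\theta)+\delta o,\qquad\mu_\delta(\theta)=x_\delta(\theta+\delta).
\]
Let $F=F_\lambda$, and let $C$ denote constants independent of $\delta$ and $\theta$. By Lemma~\ref{lemma-g}(b) and (A3), $\nabla F$ is $C/\delta$-Lipschitz near $x_\delta(\theta)$. Integrating in $\delta$ gives $|\nabla F(x_\delta(\theta))|\le C\ln(e/\delta)$. Hence
\begin{align*}
\int\Delta_\lambda(\mu_\delta,x_\delta)\,d\theta
&\le\int\la\nabla F(\mu_\delta)-\nabla F(x_\delta),\mu_\delta-x_\delta\ra\,d\theta\\
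&=\int\bigl\la\nabla F(x_\delta(\theta)),\,2x_\delta(\theta)-x_\delta(\theta+\delta)-x_\delta(\theta-\delta)\bigr\ra\,d\theta\\
&\le C\delta^2\ln(e/\delta).
\end{align*}
Form the sequences from consecutive blocks, the $k$th of which repeats the pair $(\mu_\delta(\theta),x_\delta(\theta))$ with $\delta=2^{-k}$ exactly $\lceil4^k/k^3\rceil$ times. The total excess under $\lambda$ has finite integral over $\theta$, so it is finite for almost every $\theta$.

Fix such a $\theta$, and put $a=a(\theta)$, $w=o-a$ and $\tau=a'(\theta)$. Then $x_\delta-a=\delta w$ and $\mu_\delta-a=\delta(w+\tau)+O(\delta^2)$. Therefore
\[
\lim_{\delta\to0}\delta^{-1}\Delta_{\ell_a}(\mu_\delta,x_\delta)=|w+\tau|-\la w/|w|,\,w+\tau\ra .
\]
The limit is positive, because $\tau\neq0$ is tangent to the sphere and $w$ is not. So for large $k$, the $k$th block contributes at least a constant times $2^k/k^3$ to the excess under $\ell_a$. This block ends at a time of order $4^k/k^3$, and the stated bound follows.
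\end{proof}

\begin{remark}
The exponent $1/2$ is optimal. Since $\Delta_{\ell_a}(\mu,x)\le2|\mu-x|$, finite total excess under the squared loss already implies excess $O(\sqrt T)$ under $\ell_a$. Thus, up to logarithmic factors, no mixable loss controls a typical $\ell_a$ better than the squared loss does.
\end{remark}

\subsection{Density matrices}

Let $K$ be the set of $n\times n$ density matrices, $n\geq2$. For $\sigma\in\Ko$ and a traceless Hermitian $X$, one has~\cite{Mat05}
\[
g(\sigma,X)=\tr(X\sigma^{-1}X).
\]
We recall the short argument. For any pair $(Y,S)$ as in the definition of $g$, the block matrix with rows $(\sigma,X)$ and $(X,\E[S^2Y])$ is positive semi-definite. Its Schur complement gives $\tr(X\sigma^{-1}X)\le\E S^2$. For equality, diagonalize $\sigma^{-1/2}X\sigma^{-1/2}=\sum_is_iu_iu_i^*$. With probability $p_i=u_i^*\sigma u_i$, take $S=s_i$ and $Y=\sigma^{1/2}u_iu_i^*\sigma^{1/2}/p_i$.

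\begin{coro}
A loss on density matrices is $\eta$-mixable if and only if $\eta D^2F(\sigma,X)\le\tr(X\sigma^{-1}X)$ for all $\sigma$ and $X$. The matrix log loss $-\tr(Y\ln\sigma)$ of~\cite{KKW11} is $1$-mixable. Neither it nor any other loss is fundamental, and the conclusion of Theorem~\ref{thm-rate} holds for every mixable loss.
\end{coro}

\begin{proof}
The first statement is Theorem~\ref{thm-curvature}. In an eigenbasis of $\sigma$, the Hessian of $\tr(\sigma\ln\sigma)$ is $\sum_{i,j}|X_{ij}|^2/L_{ij}$, where $L_{ij}$ is the logarithmic mean of the $i$th and $j$th eigenvalues. The same sum with harmonic means equals $\tr(X\sigma^{-1}X)$, and harmonic means are smaller. So the matrix log loss is $1$-mixable.

Finally, in the Hilbert--Schmidt norm the pure states lie on a sphere centred at $I/n$ that encloses $K$. They include the circle of states $\psi\psi^*$ with $\psi=e_1\cos\theta+e_2\sin\theta$. Hence Theorems~\ref{thm-main} and~\ref{thm-rate} apply.
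\end{proof}

\section{Conclusions}

\begin{itemize}
\item The description of mixability as a curvature bound holds on every convex body. Its description as sliding freely inside one fixed set holds only on the simplex, and on any other body it is off by a factor of at least $2$.
\item Up to a constant factor, that description survives exactly on polytopes. Forecasts of the marginals of finitely many structures can therefore be evaluated with one loss, $\lambda_K$, that controls all mixable losses. For other bodies not even countably many losses suffice.
\item The obstruction is a single affine function at each boundary point, the coefficient of $t\ln t$ in the potential. It gives the exact constant for products of simplices, and determines the constant up to a polynomial in each fixed dimension. We do not know whether the exponent $3d$ in Theorem~\ref{thm-main} can be replaced by $1$.
\end{itemize}

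\appendix

\section{Convex Analysis and Polytopes}\label{app}

The following facts are standard; see~\cite{Roc70,Sch14,Zie95}. Below, $U$ is an open convex set.

\begin{enumerate}[({A}1)]
\item (Schwarz.) A continuous function $f$ on $U$ with $D^2f\geq0$ everywhere is convex. Otherwise, on some segment, $f(t)+\veps t^2$ minus an affine function has an interior maximum, at which the second symmetric derivative of $f$ is at most $-2\veps$.

\item If $f_1\le f_2$ are finite on $U$, with $f_1$ concave and $f_2$ convex, then some affine function lies between them.

\item If $F$ is convex on $U$ and $D^2F(x,v)\le L|v|^2$, then $F$ is differentiable and $\nabla F$ is $L$-Lipschitz on $U$. Indeed, $L|x|^2/2-F$ is convex by (A1), so the mollifications of $F$ have Hessians between $0$ and $LI$.

\item (Minkowski.) If $G$ is a compact convex set of dimension at most $d$ with centroid $c$, then for every $b\in G$ there is $b'\in G$ with $c=(b+d\,b')/(d+1)$.

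\item Let $K$ be a polytope. Every affine function that is nonnegative on $K$ is a nonnegative combination of the facet functions $h_j$. If $G\neq K$ is a nonempty face and a point $b_{G'}\in G'\setminus G$ is chosen in each face $G'$ covering $G$, then every point of $K$ is an affine combination of the $b_{G'}$ and the vertices of $G$ in which the $b_{G'}$ have nonnegative coefficients. This is because the covering faces give the extreme rays of the tangent cone at $G$, taken modulo the directions of $G$.

\item (Barycentric subdivision.) As $G_0\subset\dots\subset G_d=K$ ranges over the flags of faces of a polytope $K$, with $\dim G_i=i$, the simplices spanned by the centroids of $G_0,\dots,G_d$ triangulate $K$.
\end{enumerate}

\end{document}
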